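\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\err}{\mathrm{err}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\one}{\mathbf 1}

\title{Learning typical linear separators without log-concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balcan and Long proved that, under a centered log-concave distribution on $\R^d$, every linear separator consistent with $O((d+\log(1/\delta))/\epsilon)$ examples has error at most $\epsilon$. In general an extra factor $\log(1/\epsilon)$ is needed. We ask whether this factor is the fault of the distribution or of the target, and show that it is confined to exceptional targets. The bound of Balcan and Long holds, with an absolute constant, under \emph{every} distribution that vanishes on hyperplanes, when the target is the separator through $d-1$ random examples. It also holds when an arbitrary target is randomly perturbed on about an $\epsilon^{0.99}$ fraction of the examples. We prove corresponding bounds without logarithms for empirical risk minimization under Massart and Tsybakov noise. For Massart noise, no algorithm attains such a bound in the worst case.

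The proofs rest on a structural result: whatever the distribution, the version space of a typical target has only $2^{O(d)}$ vertices. The active learning bound of Balcan and Long behaves differently. Its logarithmic dependence on $1/\epsilon$ survives for typical targets, but its linear dependence on $d$ does not.
\end{abstract}

\noindent\textbf{Keywords:} PAC learning, ERM, smoothed analysis, hyperplane arrangements, Tsybakov noise, active learning.

\section{Introduction}

Linear programming finds a linear separator consistent with a separable sample. How accurate is that separator if we have no say in which one is returned? By the classical analysis, $O((d\log(1/\epsilon)+\log(1/\delta))/\epsilon)$ examples make all consistent separators $\epsilon$-accurate (Vapnik and Chervonenkis, 1971; Blumer et al., 1989). Balcan and Long (2013) removed the factor $\log(1/\epsilon)$ for centered log-concave distributions, and closed their paper by asking for extensions to arbitrary distributions.

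A literal extension is false. If the examples are uniform on a circle and the target labels all of them positive, then a consistent separator can cut off the largest gap between the $n$ examples, whose mass is about $(\ln n)/n$. But this target is very special. A chord between two random points of the same circle is pinned down at both ends, and then every consistent separator has error $O(1/n)$. Could a more ingenious distribution, especially in high dimension, make a sizeable share of the targets bad? We prove that it cannot, even within a small neighborhood of a worst-case target.

\smallskip\noindent\textbf{Typical targets}~
We measure sets of targets with the distribution $\pi$ of the homogeneous separator through $d-1$ random examples. This measure does not depend on the choice of linear coordinates, and it is uniform on the sphere when the data are rotation invariant. It is the large-sample form of choosing a separable labeling uniformly at random. Some dependence on the data distribution is unavoidable: no fixed prior on weight vectors would work (Section~\ref{s:lower}).

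To study the neighborhood of a given separator $w_0$, we condition $\pi$ on agreeing with $w_0$ on $t$ further random examples. The result $\pi_{w_0,t}$ is a random perturbation of $w_0$ that changes about a $d/t$ fraction of the labels. This is a smoothed analysis in the sense of Spielman and Teng (2004), in which only the target is perturbed. The learner knows neither $w_0$ nor the distribution.

\smallskip\noindent\textbf{Passive Learning}~
Our main result is Theorem~\ref{t:passive}. Let the distribution give zero mass to each hyperplane through the origin, let $w_0$ be arbitrary, and let $t\le d/\epsilon^{1-\eta}$ with $0<\eta\le1$. For a target drawn from $\pi_{w_0,t}$, with probability $1-\delta$, every separator consistent with
\[
O\left(\frac1\epsilon\left(\frac{d}{\eta^2}+\frac{\log(1/\delta)}{\eta}\right)\right)
\]
examples has error at most $\epsilon$. The hidden constant is absolute. We assume no moments, symmetry, smoothness or density bounds, and $\epsilon$ need not be small in terms of the distribution. Taking $t=0$ and $\eta=1$ gives the result for $\pi$. The coefficient $1/\eta$ of $\log(1/\delta)$ is optimal up to a constant (Theorem~\ref{t:lowerpassive}).

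Earlier work avoids the logarithm in one of three ways. The first is to choose the learner: the optimal rate is attained by a majority vote (Hanneke, 2016a), by the maximum-margin separator (Bousquet et al., 2020), and on average by learners that use the true prior (Haussler et al., 1994). These results do not cover arbitrary consistent separators. The second is to assume a bound on a measure of local complexity (Gin\'e and Koltchinskii, 2006; Bshouty et al., 2009; Hanneke, 2016b; Zhivotovskiy and Hanneke, 2018), which is then verified under shape assumptions such as log-concavity or $s$-concavity (Balcan and Zhang, 2017). The third is to restrict the dimension. Kontorovich and Larsen (2026) obtain error $O(1/n)$ for all consistent homogeneous separators in $\R^2$, and show that the classical bound is tight for affine separators from dimension two on. Our bound covers all consistent learners and all dimensions with no shape assumption, at the price of excluding an exponentially small set of targets.

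\smallskip\noindent\textbf{Non-separable case}~
Theorem~\ref{t:passive} also applies to ERM under Massart noise, which an adversary may choose after seeing the target. Here a better learner cannot remove the logarithm in the worst case, since it appears in the minimax lower bound for halfspaces (Massart and N\'ed\'elec, 2006). Under Tsybakov noise with exponent $\alpha$ we show that ERM needs only $O((d+\log(1/\delta))/\epsilon^{1+\alpha})$ examples (Theorem~\ref{t:tsy}).

\smallskip\noindent\textbf{Active Learning}~
Worst-case targets can require $\Omega(1/\epsilon)$ labels (Dasgupta, 2004). Logarithmic bounds with constants that depend on the distribution and the target are known under regularity conditions (Friedman, 2009; Balcan et al., 2010). For a target drawn from $\pi$, a short argument gives a logarithmic bound whose constant depends only on $d$ (Theorem~\ref{t:active}). However, $\Omega(d^2)$ labels may be needed at $\epsilon=1/d^2$, where $O(d\log d)$ suffice in the log-concave case (Theorem~\ref{t:loweractive}). Thus the two theorems of Balcan and Long, which share one proof, part ways once log-concavity is dropped.

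\smallskip\noindent\textbf{Techniques}~
The examples cut the sphere of weight vectors into cells, one of which is the version space. A single cell can have $(n/d)^{\Omega(d)}$ vertices. We show that the cell of a typical target has $2^{O(d)}$ (Theorem~\ref{t:vertices}). Since the target is itself a vertex of a slightly larger arrangement, this amounts to bounding a sum of powers of cell complexities.

We use the deletion and restriction induction of Edelsbrunner et al.\ (1993), which Aronov et al.\ (1994) applied to the sum of squares of cell complexities. Their bound is global and is stated for fixed dimension, with logarithmic factors. We need constants that are only singly exponential in $d$, and a bound proportional to the mass of the neighborhood of $w_0$. We obtain both by using an exponent close to $1$, and by restarting the induction only when the dimension has dropped by a constant factor. The sampling method of Clarkson and Shor (1989) then bounds the number of labelings close to that of the target, a quantity familiar from work on $\epsilon$-nets (Chan et al., 2012). For translation-invariant Poisson hyperplanes, a $2^{O(d)}$ bound on the expected number of vertices is classical (Schneider and Weil, 2008, Section 10.4).

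\section{Preliminaries and Notation}

Let $d\ge2$ and $m=d-1$. We identify a unit vector $w\in\R^d$ with the classifier $\sign(w\cdot x)$, where $\sign(0)=1$. Throughout, the distribution $D$ of the examples is \emph{nondegenerate}: $D(\{x:w\cdot x=0\})=0$ for every unit vector $w$. Every distribution with a density qualifies. Almost surely, any $d$ members of an i.i.d.\ sample from $D$ are linearly independent. We write
\[
\Delta(u,v)=\P_{x\sim D}[\sign(u\cdot x)\ne\sign(v\cdot x)].
\]

\begin{definition}
Draw $z_1,\dots,z_m$ independently from $D$, and pick one of the two unit vectors orthogonal to all of them by a fair coin. Its distribution is $\pi$. For a unit vector $w_0$ and an integer $t\ge0$, let
\[
Z(t)=\int(1-\Delta(w,w_0))^t\,d\pi(w),\qquad
d\pi_{w_0,t}(w)=\frac{(1-\Delta(w,w_0))^t}{Z(t)}\,d\pi(w).
\]
In particular $\pi_{w_0,0}=\pi$.
\end{definition}

Given i.i.d.\ examples $x_1,\dots,x_n$, a \emph{vertex of the version space of $w$} is a unit vector $u$ that is orthogonal to $m$ of them and satisfies $(u\cdot x_i)(w\cdot x_i)>0$ for the others. Let $V_n(w)$ be the number of such vertices; it is at least $1$ when $n\ge m$. Summing over the choices of $m$ examples shows that the expected number of vertices in a measurable set $U$ is
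\begin{equation}\label{e:count}
2\binom nm\int_U(1-\Delta(u,w))^{n-m}\,d\pi(u).
\end{equation}

\begin{lemma}\label{l:basic}
(a) $Z(t-l)\le2^lZ(t)$ for $0\le l\le t$. In particular $Z(t)\ge2^{-t}$.

(b) If $w^*\sim\pi_{w_0,t}$, then $\P[\Delta(w^*,w_0)>r]\le2\binom{t+m}{m}e^{-tr}$.
\end{lemma}
\begin{proof}
By the symmetry $w\mapsto-w$, the variable $Y=1-\Delta(w,w_0)$ has mean $1/2$ under $\pi$. Two increasing functions of $Y$ are nonnegatively correlated, so $\E Y^{t}\ge\E Y^{t-1}/2$. This gives (a). By (\ref{e:count}), $1\le\E V_{t+m}(w_0)=2\binom{t+m}mZ(t)$, which gives (b).
\end{proof}

For $t=\lfloor d/\epsilon^{1-\eta}\rfloor$, part (b) shows that $\Delta(w^*,w_0)=O(\epsilon^{1-\eta}\log(e/\epsilon))$ with probability $1-e^{-d}$.

For a distribution of labeled examples with marginal $D$, let $\err(w)=\P[\sign(w\cdot x)\ne y]$. Following Balcan and Long (2013), we use the noise condition
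\begin{equation}\label{e:noise}
\beta\,\Delta(w,w^*)^{1/(1-\alpha)}\le\err(w)-\err(w^*)\qquad\text{for all unit vectors }w,
\end{equation}
where $0\le\alpha<1$ and $0<\beta\le1$. Noiseless labels satisfy it with $\alpha=0$ and $\beta=1$. If the label of each $x$ is flipped with probability at most $(1-\beta)/2$ (Massart noise), it holds with $\alpha=0$. The right side of (\ref{e:noise}) is always at most $\Delta(w,w^*)$.

\section{Vertices of the Version Space}\label{s:vertices}

In this section we fix $D$, $w_0$ and parameters
\begin{equation}\label{e:params}
0<\rho<1,\qquad 0<\eta\le1,\qquad 0\le t\le d\rho^{\eta-1},\qquad a=\eta/4,
\end{equation}
and we write $Z=Z(t)$. Our goal is the following structural result.

\begin{theorem}\label{t:vertices}
Assume (\ref{e:params}) and let $w^*\sim\pi_{w_0,t}$. For every $n\ge40m/\rho$,
\[
\E\,V_n(w^*)^a\le e^{75m/\eta}.
\]
\end{theorem}

\subsection{Arrangements}

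Let $L\subseteq\R^d$ be a subspace of dimension $k+1\ge2$. Consider at least $k+1$ examples, viewed as linear functionals on $L$, any $k+1$ of which are linearly independent on $L$. A \emph{face} of their arrangement is a nonempty set consisting of all unit vectors of $L$ that give the examples prescribed signs from $\{+,0,-\}$. Its \emph{codimension} is the number of zeros. \emph{Cells} have codimension $0$ and \emph{vertices} have codimension $k$. A face belongs to a cell if its nonzero signs agree with those of the cell. Each vertex belongs to exactly $2^k$ cells.

After a central projection, the closure of a cell $c$ is a simple $k$-dimensional polytope. Let $F_j(c)$ count its faces of codimension $j$. Then
\begin{equation}\label{e:faces}
F_j(c)\le2^kF_k(c),\qquad F_k(c)\le2F_{\lfloor k/2\rfloor}(c).
\end{equation}
The first inequality holds because each face has a vertex and each vertex lies in $2^k$ faces. The second is the argument of Seidel (1995). For a generic height function, each vertex has $\lceil k/2\rceil$ edges that all go up or all go down. It is then the unique lowest or highest vertex of the face that these edges span.

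Now divide the examples into a set $T$ of size $t$ and a set $S$ of size $n$. Call a cell \emph{allowed} if it gives $T$ the same signs as $w_0$ does, and put
\[
\phi_j(L,S)=\sum_{c\text{ allowed}}F_j(c)^{1+a}.
\]
The next lemma adapts the recurrence of Edelsbrunner et al.\ (1993) and Aronov et al.\ (1994).

\begin{lemma}\label{l:delete}
If $k\ge2$, $j\le k-1$ and $n\ge k+2$, then
\[
\Big(1-\frac{(1+a)j}{n}\Big)\phi_j(L,S)\le\frac1n\sum_{x\in S}\Big(\phi_j(L,S\setminus\{x\})+\phi_j(L\cap x^\perp,S\setminus\{x\})\Big).
\]
\end{lemma}
\begin{proof}
Let $F_j^x(c)$ count the faces of $c$ of codimension $j$ on which $x$ has nonzero sign. Each such face is counted for at least $n-j$ members $x$ of $S$. By the inequalities of Jensen and Bernoulli,
\[
\frac1n\sum_{x\in S}F_j^x(c)^{1+a}\ge\Big(1-\frac{(1+a)j}{n}\Big)F_j(c)^{1+a}.
\]
It remains to bound $\sum_{c\text{ allowed}}F_j^x(c)^{1+a}$ for a fixed $x$.

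Let $c'$ be an allowed cell of the arrangement without $x$, and let $f=F_j(c')$. For a cell $c\subseteq c'$, forgetting the sign of $x$ maps the faces counted by $F_j^x(c)$ injectively to faces of $c'$. So if $c'$ contains only one cell, that cell contributes at most $f^{1+a}$.

Otherwise $c'$ contains two cells, with counts $f^+,f^-\le f$, and $c'\cap x^\perp$ is an allowed cell of the arrangement in $L\cap x^\perp$. Let $g=F_j(c'\cap x^\perp)$. A face of $c'$ that is counted twice has points on both sides of $x^\perp$. By convexity it meets $x^\perp$, in a face of $c'\cap x^\perp$ of codimension $j$. Hence $f^++f^-\le f+g$. Together with $f^\pm\le f$ and the convexity of $y\mapsto y^{1+a}$, this gives
\[
(f^+)^{1+a}+(f^-)^{1+a}\le f^{1+a}+g^{1+a}.
\]
Summing over $c'$ and averaging over $x$ completes the proof.
\end{proof}

For $1\le k\le m$, let $L$ be the orthogonal complement of $m-k$ random examples, and let $T$ and $S$ be random as well, all drawn independently from $D$. Define $\Phi_{k,j}(n)=\E\,\phi_j(L,S)$.

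\begin{lemma}\label{l:moment}
Let $A=2^{100}$. If $n\ge16m/\rho$, then $\Phi_{m,m}(n)\le(eA)^m\binom nmZ$.
\end{lemma}
\begin{proof}
Put $n_0=t+d$ and $\tau=n_0/m\ge1$. For $n\ge n_0$ define
\[
\gamma(n)=\max\{1,\ \tau^a(n_0/n)^{1/4}\},\qquad G_k(n)=e^mZ\binom nk\gamma(n)^k.
\]
We will prove that
\begin{equation}\label{e:claim}
\Phi_{q,q}(n)\le A^qG_q(n)\qquad(1\le q\le m,\ n\ge n_0).
\end{equation}
This suffices. Indeed $\tau\le4\rho^{\eta-1}$, so $n_0\tau^{4a}=m\tau^{1+\eta}\le16m/\rho$, and $\gamma(n)=1$ from that point on.

\emph{The recurrence.} Let $n>n_0$, $k\ge2$ and $j\le k-1$. Taking expectations in Lemma~\ref{l:delete} gives
\begin{equation}\label{e:rec}
\Big(1-\frac{(1+a)j}n\Big)\Phi_{k,j}(n)\le\Phi_{k,j}(n-1)+\Phi_{k-1,j}(n-1).
\end{equation}
We have $\gamma(n-1)\le(1-1/n)^{-1/4}\gamma(n)$. Since $(1-1/n)^k\ge1-k/n$ and $(1-1/n)^{k-1}\ge1/e$, it follows that
\begin{equation}\label{e:G}
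G_k(n-1)\le\Big(1-\frac kn\Big)^{3/4}G_k(n)\le\Big(1-\frac{3k}{4n}\Big)G_k(n),\qquad
G_{k-1}(n-1)\le\frac{2k}nG_k(n).
\end{equation}

\emph{The initial values.} Fix $k$ members of $T\cup S$, of which $l$ lie in $T$. Together with the examples that define $L$, they determine two opposite vertices. To belong to an allowed cell, such a vertex must agree with $w_0$ on the other $t-l$ members of $T$. The expected number that do so is $2Z(t-l)\le2^{k+1}Z$, by Lemma~\ref{l:basic}(a). Each vertex belongs to $2^k$ cells, so
\begin{equation}\label{e:first}
\E\sum_{c\text{ allowed}}F_k(c)\le2^{2k+1}\binom{t+n}kZ.
\end{equation}
Let $B=\binom{2n_0}k$. When $n=n_0$, no cell has more than $2B$ vertices. Moreover $B\le(2e)^k\binom{n_0}k$ and $B\le(2\tau m)^k/k!\le(2\tau)^ke^m$. Using (\ref{e:faces}) and $a\le1/4$, for all $j\le k$ we get
\begin{equation}\label{e:init}
\Phi_{k,j}(n_0)\le2^{5k/4}(2B)^a\,2^{2k+1}BZ\le2^{8k}G_k(n_0).
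\end{equation}

\emph{The induction.} We prove (\ref{e:claim}) by induction on $q$. For $q=1$ every cell has two vertices, so (\ref{e:first}) gives $\Phi_{1,1}(n)\le20nZ\le AG_1(n)$.

Let $q\ge2$, and put $j=\lfloor q/2\rfloor$ and $s=\lfloor9q/10\rfloor$, so that $1\le j\le s<q$. We claim that
\[
\Phi_{k,j}(n)\le\lambda_kG_k(n)\quad(s\le k\le q,\ n\ge n_0),\qquad\text{where }\lambda_k=2^{8q}A^s36^{k-s}.
\]
For $k=s$ this follows from the first inequality in (\ref{e:faces}) and from (\ref{e:claim}) for $s$. For $n=n_0$ it follows from (\ref{e:init}). For the remaining cases we use induction on $n$. Here $k>9q/10$, so $(1+a)j\le5q/8\le25k/36$. By (\ref{e:rec}) and (\ref{e:G}),
\[
\Big(1-\frac{25k}{36n}\Big)\Phi_{k,j}(n)\le\lambda_k\Big(1-\frac{3k}{4n}+\frac{2k}{36n}\Big)G_k(n)=\lambda_k\Big(1-\frac{25k}{36n}\Big)G_k(n).
\]
The common factor is positive, so the claim holds.

Finally, the second inequality in (\ref{e:faces}) gives
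\[
\Phi_{q,q}(n)\le2^{5/4}\Phi_{q,j}(n)\le2^{9q}A^s36^{q-s}G_q(n).
\]
This is at most $A^qG_q(n)$, because $q\le10(q-s)$ and $36\cdot2^{90}\le A$.
\end{proof}

\subsection{From the arrangement to the target}

\begin{proof}[Proof of Theorem~\ref{t:vertices}]
Let $w\sim\pi$ be defined by $z_1,\dots,z_m$, and let $S$ and $T$ be further independent samples of sizes $n$ and $t$. Let $Q$ be the set of unit vectors that give $T$ the same signs as $w_0$. Let $Y$ count the vertices of the version space of $w$ on $S$ that lie in $Q$.

In the arrangement of $T\cup S\cup\{z_1,\dots,z_m\}$, the vector $w$ is a vertex. If $w\in Q$, then all $2^m$ cells at $w$ are allowed, and each vertex counted by $Y$ belongs to one of them. Hence $\one[w\in Q]\,Y^a$ is at most the sum of $F_m(c)^a$ over the allowed cells $c$ at $w$. By exchangeability, $w$ is uniform among the $2\binom{n+m}m$ vertices whose definition uses no member of $T$. A cell $c$ has at most $F_m(c)$ of these vertices, so Lemma~\ref{l:moment} yields
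\begin{equation}\label{e:Y}
\E\big[\one[w\in Q]\,Y^a\big]\le\frac{\Phi_{m,m}(n+m)}{2\binom{n+m}m}\le(eA)^mZ.
\end{equation}
Applied with $t=0$, this says that $\E_{w\sim\pi}V_n(w)^a\le(eA)^m$. By Lemma~\ref{l:basic}(a), the density of $\pi_{w_0,t}$ with respect to $\pi$ is at most $1$ where $\Delta(w,w_0)>1/2$. Such targets therefore contribute at most $(eA)^m$ to $\E V_n(w^*)^a$.

For the other targets we must remove the restriction to $Q$. Let $R=(2m/n)\ln(en/m)$, which is at most $1/4$ since $n\ge40m$. Call a vertex $u$ of the version space \emph{near} if $\Delta(u,w)\le R$. By (\ref{e:count}), for each $w$ the expected number of other vertices is at most $2\binom nme^{-(n-m)R}\le2$.

Let $V'$ count the near vertices, and let $Y'\le Y$ count those among them that lie in $Q$. Fix $w$ and $S$, with $\Delta(w,w_0)\le1/2$. For a near vertex $u$,
\[
\P_T[w\in Q,\ u\in Q]\ge(1-\Delta(w,w_0)-R)^t\ge(1-\Delta(w,w_0))^t(1-2R)^t\ge(1-\Delta(w,w_0))^te^{-4Rt}.
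\]
If $V'>0$ then $Y^a\ge Y'(V')^{a-1}$, because $Y'\le V'$. So in all cases
\[
\E_T\big[\one[w\in Q]\,Y^a\big]\ge(1-\Delta(w,w_0))^te^{-4Rt}(V')^a.
\]
We integrate this over $S$ and $w$, and apply (\ref{e:Y}). Since $V_n^a\le(V')^a+(V_n-V')$, we obtain
\[
\E V_n(w^*)^a\le(e^{4Rt}+1)(eA)^m+2.
\]
As $R$ decreases with $n$ and $t\le2m\rho^{\eta-1}$, we have $4Rt\le0.4\,m\rho^\eta\ln(40e/\rho)\le3m/\eta$. The theorem follows, since $\ln(eA)<70.4$.
\end{proof}

We use Theorem~\ref{t:vertices} through the following consequence. Among the labelings of $n$ i.i.d.\ examples by linear separators, let $N_{n,k}(w)$ count those that differ from the labeling by $w$ in at most $k$ places.

\begin{lemma}\label{l:shallow}
Assume (\ref{e:params}) and let $w^*\sim\pi_{w_0,t}$. If $0<p\le1/2$ and $pn\ge80m/\rho$, then for all $k\ge0$,
\[
\E\,N_{n,k}(w^*)^a\le e^{77m/\eta}\,p^{-m}e^{2pk}.
\]
\end{lemma}
\begin{proof}
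The examples orthogonal to a given separator are linearly independent, so a small perturbation shows that its labeling is the sign pattern of a cell. Let $W$ count the vertices of the arrangement whose nonzero signs differ from those of $w^*$ in at most $k$ places. Every cell has a vertex, so $N_{n,k}\le2^mW$.

Keep each example independently with probability $p$, and let $\nu$ be the number kept. A vertex counted by $W$ becomes a vertex of the version space of the subsample if its $m$ defining examples are kept and its disagreements are all discarded. The number $X\le W$ of vertices for which this happens has conditional mean at least $p^m(1-p)^kW$. Also $V_\nu^a\ge XW^{a-1}$ when $W>0$. Therefore
\[
\E N_{n,k}^a\le2^mp^{-m}e^{2pk}\,\E V_\nu^a.
\]
When $\nu\ge pn/2$ we apply Theorem~\ref{t:vertices}. The event $\nu<pn/2$ has probability at most $e^{-pn/8}$, and on it $V_\nu^a\le2(pn/2)^m/m!\le2\cdot4^me^{pn/8}$. So $\E V_\nu^a\le e^{75m/\eta}+2\cdot4^m$, which proves the lemma.
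\end{proof}

\section{Passive Learning}

We treat the realizable case and Massart noise together. In the realizable case $\beta=1$, and the separators in the conclusion below are exactly the consistent ones.

\begin{theorem}\label{t:passive}
For each $\beta\in(0,1]$ there is a constant $C_\beta$ with the following property. Let $D$ be nondegenerate, let $w_0$ be any unit vector, and let $\epsilon,\delta\in(0,1)$, $\eta\in(0,1]$ and $0\le t\le d/\epsilon^{1-\eta}$. Draw $w^*\sim\pi_{w_0,t}$. Then draw
\[
n\ge\frac{C_\beta}{\epsilon}\left(\frac d{\eta^2}+\frac{\ln(1/\delta)}\eta\right)
\]
i.i.d.\ labeled examples from any distribution, possibly depending on $w^*$, that has marginal $D$ and satisfies (\ref{e:noise}) with $\alpha=0$. With probability at least $1-\delta$ over the target and the sample, every separator $w$ that makes no more training errors than $w^*$ has $\Delta(w,w^*)\le\epsilon$.
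\end{theorem}
\begin{proof}
Set $\rho=\epsilon$, $a=\eta/4$, $b=\beta^2/1024$ and $p=ab/4$. If $C_\beta$ is large enough, then $\beta^2n\epsilon\ge10$ and $2pn\ge80m/\epsilon$.

Fix $w^*$ and draw an independent second sample of size $n$. For a separator $w$, let $\xi_i\in\{-1,0,1\}$ be the loss of $w$ minus the loss of $w^*$ on the $i$th training example. Define $\xi_i'$ in the same way on the second sample. Then $k=\sum_i(|\xi_i|+|\xi_i'|)$ is the number of disagreements between $w$ and $w^*$.

Suppose that the conclusion fails. Choose $w$, depending only on the training sample, with $\sum_i\xi_i\le0$ and $r=\Delta(w,w^*)>\epsilon$. Each $\xi_i'$ has mean at least $\beta r$ and second moment $r$. By Chebyshev's inequality, with probability at least $1-5/(\beta^2nr)\ge1/2$,
\[
\sum_i\xi_i'\ge\beta nr/2\qquad\text{and}\qquad\sum_i|\xi_i'|\le2nr.
\]
In that case $k\ge k_0=\beta n\epsilon/2$, and
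\begin{equation}\label{e:swap}
\sum_i(\xi_i'-\xi_i)\ge\frac{\beta k}{16}\qquad\text{or}\qquad\sum_i(|\xi_i|-|\xi_i'|)\ge\frac{\beta k}{16}.
\end{equation}
The first alternative holds if $k\le8nr$, and the second holds if $k>8nr$. So the failure probability is at most twice the probability that some $w$ with $k\ge k_0$ satisfies (\ref{e:swap}).

Swap the $i$th examples of the two samples by independent fair coins, which preserves their joint distribution. For a fixed labeling of the $2n$ points with $k$ disagreements, each sum in (\ref{e:swap}) becomes a sum of randomly signed terms whose squares total at most $2k$. By Hoeffding's inequality, (\ref{e:swap}) has probability at most $2e^{-bk}$.

We take a union bound over labelings, average over $w^*$, and use $\min\{1,y\}\le y^a$. By Lemma~\ref{l:shallow}, the failure probability is at most
\[
2\sum_{k\ge k_0}\E\min\{1,\ 2N_{2n,k}(w^*)e^{-bk}\}
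\le4e^{77m/\eta}p^{-m}\sum_{k\ge k_0}e^{-2pk}
\le4e^{77m/\eta}p^{-d}e^{-p\beta n\epsilon}.
\]
Since $p=\eta\beta^2/2^{14}$, this is at most $\delta$ when $C_\beta$ is large enough.
\end{proof}

We record two consequences.
\begin{enumerate}
\item[(1)] Fix $\beta$ and $\eta$, take $\delta=e^{-2d}$, and apply Markov's inequality. For each $\epsilon$, all targets outside a set of $\pi_{w_0,t}$-measure $e^{-d}$ enjoy the guarantee from $O(d/\epsilon)$ examples, with probability $1-e^{-d}$ over the sample alone. By shrinking $\delta$, one may also replace $\pi_{w_0,t}$ by any prior whose density with respect to it is $e^{O(d)}$.
\item[(2)] Suppose that the examples have a density and are mapped to $\R^d$ by $d$ linearly independent polynomials. The image distribution is nondegenerate. So the theorem covers affine halfspaces and polynomial threshold functions under every density, with $d$ the number of coefficients.
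\end{enumerate}

\section{Active Learning}

The algorithm of Cohn et al.\ (1994) requests the label of an example only if separators consistent with the earlier labels disagree on it. Linear programming decides this. The algorithm recovers all labels of its input stream, so Theorem~\ref{t:passive} bounds its error.

To count its requests we use the zone theorem (Edelsbrunner et al., 1993): in an arrangement of $n$ hyperplanes in $\R^m$, the cells crossed by one more hyperplane have $O_m(n^{m-1})$ faces in total.

\begin{theorem}\label{t:active}
There is a number $K_d$, depending only on $d$, such that the following holds for every nondegenerate $D$. If $w^*\sim\pi$ and there is no noise, then on $n\ge2$ examples the algorithm requests at most $K_d\ln n$ labels in expectation.
\end{theorem}
\begin{proof}
Let $z_1,\dots,z_m$ define $w^*$, and consider the arrangement of $x_1,\dots,x_i,z_1,\dots,z_m$. If the label of $x_{i+1}$ is requested, then $w^*$ is a vertex of a cell that meets $x_{i+1}^\perp$.

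Project each of the two hemispheres bounded by $x_{i+1}^\perp$ centrally onto $\R^m$. Such a vertex becomes a vertex of an unbounded cell. That cell is crossed by one of the $m+1$ hyperplanes bounding a large simplex that contains all vertices. So there are $O_m(i^{m-1})$ such vertices.

By exchangeability, $w^*$ is uniform among all $2\binom{i+m}m$ vertices. The request therefore has probability $O_m(1/i)$, and we sum over $i$.
\end{proof}

\section{Lower Bounds}\label{s:lower}

The rate $(d+\log(1/\delta))/\epsilon$ cannot be improved even for the uniform distribution on the sphere, where all targets are equivalent (Long, 1995). We now show that the dependence on the size of the perturbation is also real.

\begin{theorem}\label{t:lowerpassive}
Let $D$ be the law of $(\cos\theta,\sin\theta,1)$ for uniform $\theta$, and let $w_0=(0,0,1)$. Fix $\eta\in(0,1]$, let $\epsilon$ be small enough, and put $t=\lfloor3/\epsilon^{1-\eta}\rfloor$ and $\delta=\epsilon^{2\eta}$. Draw $w^*\sim\pi_{w_0,t}$ and $n=\lfloor\ln(1/\delta)/(16\eta\epsilon)\rfloor$ noiseless examples. With probability greater than $\delta$, some consistent separator has error greater than $\epsilon$.
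\end{theorem}
\begin{proof}
Under $\pi$ the mass $\ell$ of the negative arc is uniform on $[0,1]$, so under $\pi_{w_0,t}$ it has density $(t+1)(1-\ell)^t$. All $n=\lfloor\ln(1/\epsilon)/(8\epsilon)\rfloor$ labels are positive with probability $(t+1)/(t+n+1)$. This is at least $2\delta$ for small $\epsilon$.

Fix $\lfloor1/(3\epsilon)\rfloor$ disjoint arcs of mass $3\epsilon$. Each is empty with probability $(1-3\epsilon)^n\ge\sqrt\epsilon$. Multinomial counts are negatively associated (Dubhashi and Ranjan, 1998), so the probability that none is empty is at most $(1-\sqrt\epsilon)^{\lfloor1/(3\epsilon)\rfloor}<\delta$.

Thus, with probability greater than $\delta$, both $w_0$ and a separator that cuts off one of these arcs are consistent. They are $3\epsilon$ apart, so one of them has error greater than $\epsilon$.
\end{proof}

The same example rules out priors that do not depend on $D$. Given any prior on weight vectors, choose $x_0$ such that $x_0^\perp$ has prior probability zero, and let $D$ be uniform on a small enough circle about $x_0$. With probability $0.99$ the target is constant on this circle, and then the worst consistent separator has error $\Omega((\ln n)/n)$ with high probability.

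For active learning under log-concave distributions, Balcan and Long (2013) show that $O(d\log d)$ labels suffice at $\epsilon=1/d^2$ and constant confidence. This does not extend to typical targets under general distributions.

\begin{theorem}\label{t:loweractive}
For all large $d$ there is a nondegenerate $D$ with the following property. If $w^*\sim\pi$, then every learner that asks for at most $d^2/200$ labels, even of points of its own choosing, has error greater than $1/d^2$ with probability at least $1/2$. Here queries range over the support of $D$.
\end{theorem}
\begin{proof}
Let $D$ be the law of $(1,z,\dots,z^m)$ for $z$ uniform on $[0,1]$. The target is the sign of $\pm\prod_i(z-z_i)$, with independent uniform roots $z_i$. Let $\epsilon=1/d^2$, let $q$ be the label budget, and let $F$ be the event that the learner fails.

Divide $[0,1]$ into $B=\lfloor m(m-1)/16\rfloor$ equal bins, and let $X$ count the pairs of roots that share a bin. The events counted by $X$ are pairwise independent and $\E X\ge8$, so $\E X^2\le\frac98(\E X)^2$. Let $\P'$ denote probability conditioned on $z_{m-1}$ and $z_m$ sharing a bin. By symmetry and the Cauchy--Schwarz inequality,
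\[
\P'[F]=\frac{\E[X\one_F]}{\E X}\le\sqrt{\tfrac98\,\P[F]}.
\]
It therefore suffices to show that $\P'[F]\ge3/4$.

Fix the learner's randomness, the overall sign, and the first $m-2$ roots. Let $f_0$ be the classifier defined by that sign and those roots. The target is $f_0$ flipped on the interval $J$ between the last two roots, which lies in a uniformly random bin.

Let $h$ be the learner's output when the labels come from $f_0$. With probability at least $1-q/B$, that run queries no point in the bin of $J$, and then the true output is also $h$. The event $|J|\le\epsilon$ has probability at most $2\epsilon B$. Two targets whose intervals are longer than $\epsilon$ and lie in different bins are more than $2\epsilon$ apart, so $h$ can succeed on such targets for at most one bin. The success probability is thus at most $(q+1)/B+2\epsilon B$, which is at most $1/4$ for large $d$.
\end{proof}

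\section{The Tsybakov condition}

For $\alpha>0$ a single union bound would lose a logarithm, so we use chaining. We first show that the separators near a typical target have packing numbers like those of a Euclidean space of dimension $O(d)$. Let $M_{w^*}(r,s)$ be the largest number of separators within $\Delta$-distance $r$ of $w^*$ whose pairwise distances exceed $s$. Write $\Lambda=d+\ln(1/\delta)$.

\begin{lemma}\label{l:packing}
Assume (\ref{e:params}) and let $w^*\sim\pi_{w_0,t}$. With probability at least $1-\delta$, for all integers $i,j\ge0$,
\[
\ln M_{w^*}(2^i\rho,\,2^{i-j}\rho)\le C_\eta\Lambda\,(2^i+j),
\]
where $C_\eta$ depends only on $\eta$.
\end{lemma}
\begin{proof}
We combine Lemma~\ref{l:shallow} with the sampling argument of Dudley (1978). Let $r=2^i\rho$ and $s=2^{-j}r$. We may assume that $s<1$. For $u\ge40m2^i$, let $n=\lceil4u/s\rceil\le5u/s$.

Suppose that $M_{w^*}(r,s)\ge e^u$, and take a packing with $\lceil e^u\rceil$ members. With probability at least $1-4e^{2u}e^{-ns}\ge3/4$, they induce distinct labelings of $n$ random examples. By Markov's inequality, with probability at least $3/4$, half or more of them disagree with $w^*$ on at most $8nr$ examples. So the conditional mean of $N_{n,8nr}(w^*)^a$ is at least $e^{au}/4$.

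Apply Lemma~\ref{l:shallow} with $p=80m/(\rho n)\le1/2$. Since $p^{-m}\le(2^ju/m)^m\le(2^{j+1}/a)^me^{au/2}$, we get
\[
\P[M_{w^*}(r,s)\ge e^u]\le4e^{-au/2}\,e^{77m/\eta}\,(2^{j+1}/a)^m\,e^{1280m2^i}.
\]
For $u=C_\eta\Lambda(2^i+j)$ with $C_\eta$ large enough, this is at most $2^{-i-j-2}\delta$. Now sum over $i$ and $j$.
\end{proof}

\begin{theorem}\label{t:tsy}
Let $\alpha\in(0,1)$ and $\beta,\eta\in(0,1]$. There is a constant $K=K(\alpha,\beta,\eta)$ with the following property. Let $D$ be nondegenerate, let $w_0$ be any unit vector, let $\epsilon,\delta\in(0,1)$, and let $0\le t\le d/\epsilon^{(1-\alpha)(1-\eta)}$. Draw $w^*\sim\pi_{w_0,t}$. Then draw
\[
n\ge K\,\frac{d+\ln(1/\delta)}{\epsilon^{1+\alpha}}
\]
i.i.d.\ labeled examples from any distribution that has marginal $D$ and satisfies (\ref{e:noise}). With probability at least $1-\delta$, every separator $w$ that makes no more training errors than $w^*$ has $\err(w)-\err(w^*)\le\epsilon$.
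\end{theorem}
\begin{proof}
Let $\rho=\epsilon^{1-\alpha}$ and $J=\lceil\log_2(2n/\Lambda)\rceil$. The symbol $C$ denotes constants that depend only on $\eta$. Fix a target that satisfies Lemma~\ref{l:packing} with $\delta/2$ in place of $\delta$. Let $\psi(w)$ be the true error of $w$ minus its training error rate.

Fix $i\ge0$ with $r=2^i\rho\le2$. For $0\le j\le J$, let $\mathcal N_j$ be a maximal $2^{-j}r$-packing of the ball of radius $r$ about $w^*$, with $\mathcal N_0=\{w^*\}$. Consider the pairs $(u,v)\in\mathcal N_j\times\mathcal N_{j-1}$ with $\Delta(u,v)\le3\cdot2^{-j}r$. By Bernstein's inequality and Lemma~\ref{l:packing}, with probability $1-2^{-i-j-3}\delta$ all of them satisfy
\[
|\psi(u)-\psi(v)|\le C\left(\sqrt{\frac{2^{-j}r\Lambda(2^i+j)}n}+\frac{\Lambda(2^i+j)}n\right).
\]
Over all $i\ge0$ and $j\ge1$, these failure probabilities total at most $\delta/4$.

Every separator in the ball is within $\Lambda/n$ of $\mathcal N_J$. For this last step we use the relative VC bound (Boucheron et al., 2005, Section 5.1). It implies that with probability $1-\delta/4$, all separators $u,v$ have empirical disagreement at most $2\Delta(u,v)+C(d\ln(en/d)+\ln(1/\delta))/n$. So the last step changes $\psi$ by at most $C\Lambda J/n$.

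Summing along the chain of nearest points, we find that whenever $\Delta(w,w^*)\le2^i\rho\le2$,
\[
|\psi(w)-\psi(w^*)|\le2^i\Gamma,\qquad\text{where }\Gamma=C\left(\sqrt{\frac{\rho\Lambda}n}+\frac{\Lambda J^2}n\right).
\]
We have $\sqrt{\rho\Lambda/n}\le\epsilon/\sqrt K$. Because $\alpha>0$, we also have $\Lambda J^2/n=O_\alpha((\Lambda/n)^{1/(1+\alpha)})=O_\alpha(\epsilon/\sqrt K)$. So $\Gamma\le\beta\epsilon/2$ for large $K$.

Now let $w$ make no more training errors than $w^*$, and let $i\ge0$ be least with $\Delta(w,w^*)\le2^i\rho$. The excess error of $w$ is at most $2^i\Gamma\le2^{i-1}\beta\epsilon$. If $i\ge1$, then by (\ref{e:noise}) it is greater than $\beta(2^{i-1}\rho)^{1/(1-\alpha)}\ge2^{i-1}\beta\epsilon$, a contradiction. Hence $i=0$, and the theorem follows.
\end{proof}

\section{Discussion and Open Questions}

For passive learning, log-concavity is needed only to cover exceptional targets. Under any nondegenerate distribution, the targets on which consistent learners lose a logarithm are exponentially rare, globally and within each neighborhood of size about $\epsilon^{1-\eta}$. Our constants are large, and we have not tried to reduce them. We do not know whether the term $d/\eta^2$ in Theorem~\ref{t:passive} can be replaced by $d/\eta$.

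For active learning our answer is incomplete. We have no polynomial bound on $K_d$, and our lower bound is only quadratic. A zone theorem showing that at most a $\mathrm{poly}(d)/n$ fraction of the vertices lie in any one zone would make $K_d$ polynomial. It would also be good to have a version of these results for degenerate distributions, such as the uniform distribution on the Boolean cube.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item B. Aronov, J. Matou\v sek, and M. Sharir. On the sum of squares of cell complexities in hyperplane arrangements. \emph{J. Combin. Theory Ser. A}, 65, 1994.
\item M. F. Balcan, S. Hanneke, and J. Wortman Vaughan. The true sample complexity of active learning. \emph{Machine Learning}, 80, 2010.
\item M. F. Balcan and P. M. Long. Active and passive learning of linear separators under log-concave distributions. \emph{COLT}, 2013. arXiv:1211.1082.
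\item M. F. Balcan and H. Zhang. Sample and computationally efficient learning algorithms under $s$-concave distributions. \emph{NIPS}, 2017.
\item A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM}, 36, 1989.
\item S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM: Probab. Stat.}, 9, 2005.
\item O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. \emph{COLT}, 2020.
\item N. H. Bshouty, Y. Li, and P. M. Long. Using the doubling dimension to analyze the generalization of learning algorithms. \emph{J. Comput. Syst. Sci.}, 75, 2009.
\item T. M. Chan, E. Grant, J. K\"onemann, and M. Sharpe. Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling. \emph{SODA}, 2012.
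\item K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. \emph{Discrete Comput. Geom.}, 4, 1989.
\item D. Cohn, L. Atlas, and R. Ladner. Improving generalization with active learning. \emph{Machine Learning}, 15, 1994.
\item S. Dasgupta. Analysis of a greedy active learning strategy. \emph{NIPS}, 2004.
\item D. Dubhashi and D. Ranjan. Balls and bins: a study in negative dependence. \emph{Random Structures Algorithms}, 13, 1998.
\item R. M. Dudley. Central limit theorems for empirical measures. \emph{Ann. Probab.}, 6, 1978.
\item H. Edelsbrunner, R. Seidel, and M. Sharir. On the zone theorem for hyperplane arrangements. \emph{SIAM J. Comput.}, 22, 1993.
\item E. Friedman. Active learning for smooth problems. \emph{COLT}, 2009.
\item E. Gin\'e and V. Koltchinskii. Concentration inequalities and asymptotic results for ratio type empirical processes. \emph{Ann. Probab.}, 34, 2006.
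\item S. Hanneke. The optimal sample complexity of PAC learning. \emph{JMLR}, 17, 2016a.
\item S. Hanneke. Refined error bounds for several learning algorithms. \emph{JMLR}, 17, 2016b.
\item D. Haussler, M. Kearns, and R. E. Schapire. Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. \emph{Machine Learning}, 14, 1994.
\item A. Kontorovich and K. G. Larsen. A fine-grained understanding of uniform convergence for halfspaces. arXiv:2605.06004, 2026.
\item P. M. Long. On the sample complexity of PAC learning halfspaces against the uniform distribution. \emph{IEEE Trans. Neural Networks}, 6, 1995.
\item P. Massart and \'E. N\'ed\'elec. Risk bounds for statistical learning. \emph{Ann. Statist.}, 34, 2006.
\item R. Schneider and W. Weil. \emph{Stochastic and Integral Geometry}. Springer, 2008.
\item R. Seidel. The upper bound theorem for polytopes: an easy proof of its asymptotic version. \emph{Comput. Geom.}, 5, 1995.
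\item D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. \emph{J. ACM}, 51, 2004.
\item V. N. Vapnik and A. Y. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory Probab. Appl.}, 16, 1971.
\item N. Zhivotovskiy and S. Hanneke. Localization of VC classes: beyond local Rademacher complexities. \emph{Theoret. Comput. Sci.}, 742, 2018.
\end{list}}

\end{document}
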